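# The Upload–Access–Leakage Tradeoff of High-Rate Weakly-Private Information Retrieval With Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *weakly-private information retrieval* (WPIR), a user reveals some information about the identity of the requested file in exchange for a cheaper retrieval. We ask how much upload and how much server access a given leakage can save. For a fixed number $n$ of replicated servers, rate at least $1-1/n$, and a number of files tending to infinity, we determine the optimal tradeoff between upload cost, access complexity, and worst-case information leakage. The same tradeoff holds for mutual information leakage if no answer is longer than a fraction $1/(n-1)$ of a file. The converse covers nonlinear schemes and every file size. For two servers, it shows that the Bernoulli scheme of Lin *et al.* is asymptotically optimal in both costs under mutual information leakage and this length restriction. For three or more servers and leakage below an explicit threshold, a new *soft partition* scheme has a strictly smaller upload cost than both the analogue of that scheme and the partition scheme.

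## I. Introduction

Private information retrieval (PIR), which goes back to Chor *et al.* [1], lets a user fetch one of $K$ files from $n$ noncolluding servers while hiding its index from each of them. For replicated servers, Sun and Jafar [2] found the largest possible download rate, which decreases to $1-1/n$ as $K$ grows. Attaining it is costly in other respects. A capacity-achieving scheme needs queries of $(K-1)\log_2 n$ bits per server, as shown in [3] for decomposable schemes and in [4] under a maximum download constraint. A similar bound holds for two servers with one-bit answers [5]. Moreover, under perfect privacy the servers must together read as many symbols as the database holds [6].

Lin *et al.* [7], [8] introduced weakly-private information retrieval (WPIR) and showed that leakage can improve the rate, the upload cost, and the access complexity. They reduce the last two costs in two ways. Their Scheme 1 uses sparse random queries, an idea that also appears in [9] under differential privacy. Their partition scheme discloses a part of the database that contains the file. Later research has concentrated on the download, see, e.g., [10]–[13], and so do the converse bounds of [8]. To our knowledge, it has not been asked whether sparse queries, partitioning, or some third method makes the best use of leakage for upload and access.

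This paper answers the question for fixed $n$ and $K\to\infty$, among schemes of rate at least $1-1/n$. Schemes 1 and 2 of [7] and their partition versions all have such a rate. Some constraint on the rate is needed, since otherwise the upload can be subpolynomial in $K$ even without leakage [14], [15]. Our contributions are as follows.

- We give a single-letter formula for the least leakage under upload and access budgets proportional to $K$. For worst-case information leakage (WIL), it holds for all schemes of rate at least $1-1/n$. For mutual information (MI), it holds for schemes in which no answer exceeds $1/(n-1)$ of a file.
- We determine when sparse queries of a single density attain the formula. They always do for $n=2$. For $n\ge3$ they fall short in an explicit region, where a new soft partition scheme is optimal.
- For WIL, we find the least leakage within $o(1)$ bits also for budgets as small as a fixed positive power of $K$.

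The main step of the converse is structural. We show that the queries of any scheme under consideration can be labeled by words of length $K$ so that, with high probability, the $n$ queries for file $m$ differ exactly in position $m$. This step starts from an inequality of Sun and Jafar [4, Lem. 1] and uses the random clustering method of Miller, Peng, and Xu [16]. We then prove an isoperimetric inequality for the labels. For $n=2$, its upload part is an entropic counterpart of Samorodnitsky's logarithmic Sobolev inequality [17] and gives the same curve, which Hamming balls attain [18]. Related inequalities over larger alphabets, for different functionals, appear in [19].

Section II describes the model, and Section III states the tradeoff. Sections IV and V present the schemes that achieve it, and Section VI proves the converse. Section VII gives a numerical comparison.

## II. Preliminaries

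### A. Notation

We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$, and $\log$ has base 2. The weight of a vector is its number of nonzero entries. The binary entropy function is $H_{\rm b}$, relative entropy is $D(\cdot\|\cdot)$, and $d(a\|b)$ is the relative entropy between Bernoulli distributions with means $a$ and $b$. Throughout, $n\ge2$ is fixed and
$$\gamma=1-1/n .$$
Asymptotic statements refer to $K\to\infty$ and are uniform in the file size and the field.

### B. System Model

We use the model of [7], with answer lengths determined by the query as in [8]. Each server stores $K$ independent files $X^{(1)},\dots,X^{(K)}$, uniform on $\mathbb F^\beta$ for a finite field $\mathbb F$. For $\mathcal T\subseteq[K]$, let $X^{\mathcal T}=\{X^{(m)}:m\in\mathcal T\}$.

The requested index $M$ is uniform on $[K]$. The user sends a random query $Q_l$ from a finite alphabet to server $l$, and $(M,Q_1,\dots,Q_n)$ is independent of the files. We regard the $n$ query alphabets as disjoint. A query $q$ determines a length $\ell(q)$, a set of stored symbols to be accessed, and an answer $A_q\in\mathbb F^{\ell(q)}$. The answer may be any function of the accessed symbols. The user must recover $X^{(M)}$ without error from $M$, the queries, and the answers.

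We write $Q=Q_L$, where $L$ is uniform on $[n]$ and independent of everything else.

### C. Metrics of Information Leakage

The two metrics of [7] can be written as
$$\rho^{\rm MI}=\frac1n\sum_{l=1}^n I(M;Q_l)=I(M;Q),\qquad \rho^{\rm WIL}=\log K-\min_q H(M\mid Q=q),$$
where $q$ ranges over the queries of positive probability. Clearly, $\rho^{\rm MI}\le\rho^{\rm WIL}$.

### D. Rate, Upload Cost, and Access Complexity

The rate is $\mathsf R=\beta/\sum_l\mathbb E\,\ell(Q_l)$. The upload cost is $\mathsf U=\sum_lH(Q_l)$, so that $H(Q)=\mathsf U/n+\log n$. The access complexity $\Delta$ is the expected total number of accessed symbols. A scheme has *short answers* if $\ell(q)\le\beta/(n-1)$ for all $q$, which implies $\mathsf R\ge\gamma$.

**Definition 1.** For $u,\delta>0$, consider all schemes for $K$ files, with any $\beta$ and $\mathbb F$, such that
$$\mathsf R\ge\gamma,\qquad \mathsf U\le nKu,\qquad \Delta\le\beta K\delta. \tag{1}$$
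Let $\rho_K^{\rm WIL}(u,\delta)$ be the infimum of $\rho^{\rm WIL}$ over these schemes. Let $\rho_K^{\rm MI}(u,\delta)$ be the infimum of $\rho^{\rm MI}$ over those with short answers.

The PIR scheme of [3] satisfies (1) with $(u,\delta)=(\log n,1)$.

## III. The Optimal Tradeoff

For a *density* $x\in[0,1]$, let $P_x=(1-\gamma x,\,x/n,\dots,x/n)$, a distribution on $[0:n-1]$. Define
$$h(x)=H(P_x),\qquad \lambda(x)=\bigl(x^{n-1}(n-(n-1)x)\bigr)^{1/n}.$$
Both functions are concave and strictly increasing. They vanish at $0$, and $h(1)=\log n$ and $\lambda(1)=1$. Also,
$$-\log\lambda(x)=D(P_1\|P_x)=d(\gamma\|\gamma x). \tag{2}$$
Let
$$\Lambda(u,\delta)=\max\{\mathbb E\,\lambda(V):\ \mathbb E\,h(V)\le u,\ \mathbb E\,V\le\delta\},$$
where $V$ ranges over random variables in $[0,1]$. Mixing $V$ with the constant $0$ shows that
$$\Lambda(cu,c\delta)\le c\,\Lambda(u,\delta)\quad\text{for } c\ge1. \tag{3}$$

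**Theorem 1.** *For fixed $n\ge2$ and $u,\delta>0$,*
$$\lim_{K\to\infty}\rho_K^{\rm WIL}(u,\delta)=\lim_{K\to\infty}\rho_K^{\rm MI}(u,\delta)=-\log\Lambda(u,\delta).$$

A constant $V$ corresponds to Scheme 1 with sparse queries, and a $\{0,1\}$-valued $V$ corresponds to partitioning.

To evaluate $\Lambda$, we may assume $u\le\log n$ and $\delta\le1$. Let $x_n$ be the smallest positive root of
$$x\,(n-(n-1)x)^{n-1}=1, \tag{4}$$
and put $a_n=n-(n-1)x_n$. On $[0,1]$, the left side of (4) increases up to $x=1/(n-1)$ and then decreases to $1$. Hence $x_2=1$, while $x_n<1/(n-1)$ for $n\ge3$. For instance, $x_3=1-\sqrt3/2$.

**Theorem 2.** *Let $0<u\le\log n$, $0<\delta\le1$, and $x=\min\{\delta,h^{-1}(u)\}$. Then $\Lambda(u,\delta)\ge\lambda(x)$, with equality if and only if $u\le h(x_n)$ or $u\ge h(\delta)$. Moreover, for $n\ge3$ and $u\ge h(x_n)$,*
$$\Lambda(u,1)=1-\frac{1-x_n}{\log a_n}\,(\log n-u), \tag{5}$$
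*and this value is attained by a $V$ supported on $\{x_n,1\}$.*

The proof is in Appendix A.

**Example 1.** For $n=2$, equality always holds in Theorem 2. For a leakage of $\rho$ bits, put
$$p=\tfrac12\bigl(1-\sqrt{1-4^{-\rho}}\bigr).$$
To leading order, the least upload cost is $2KH_{\rm b}(p)$ and the least access complexity is $2p\beta K$. One scheme attains both. One bit of leakage thus reduces the two costs to $35.5\%$ and $13.4\%$ of their values under perfect privacy, and no further.

For WIL, the budgets may also shrink with $K$.

**Theorem 3.** *Fix $n\ge2$ and $\epsilon\in(0,1)$. Let $u\le\log n$ and $\delta$ depend on $K$, and suppose that $x=\min\{\delta,h^{-1}(u)\}$ satisfies $K^{-1+\epsilon}\le x\le x_n$. Then*
$$\rho_K^{\rm WIL}(u,\delta)=-\log\lambda(x)+o(1).$$

In particular, at rate at least $\gamma$ and with an upload of $K^c$ bits, $0<c<1$, the least WIL is
$$\gamma\bigl((1-c)\log K+\log\log K\bigr)+O(1).$$
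Partitioning with the subscheme of [3] leaks $(1-c)\log K+O(1)$ bits at the same upload cost.

## IV. Scheme 1 With a Tilted Strategy

We first recall Scheme 1 of [7], which builds on [3]. The file size is $\beta=n-1$.

*1) Query Generation:* The user draws a strategy $S\in[0:n-1]^{K-1}$. To request file $m$, it inserts one symbol into $S$ at position $m$. For server $l$, this symbol is chosen so that the entries sum to $l-1$ modulo $n$.

*2) Answer Construction:* The answer to $q=(v_1,\dots,v_K)$ is $\sum_jX^{(j)}_{v_j}$, where $X_0^{(j)}=0$.

The $n$ queries agree outside position $m$ and take all $n$ values there, so differences of answers give $X^{(m)}$. The answers are short, and each query accesses as many symbols as its weight. By subadditivity and concavity of entropy, a random vector $B\in[0:n-1]^N$ satisfies
$$H(B)\le Nh(x)\quad\text{if its expected weight is at most }\gamma xN,\ x\le 1. \tag{6}$$

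### A. Independent Entries

Suppose that the entries of $S$ are independent with distribution $P_x$. Given $M=m$, the entries of $Q$ are independent, with distribution $P_1$ at position $m$ and $P_x$ elsewhere. Hence
$$\rho^{\rm MI}\le \frac1K\sum_m D\bigl(P_{Q|M=m}\,\big\|\,P_x^{\otimes K}\bigr)=-\log\lambda(x).$$
Moreover, $\mathsf U\le nK(h(x)+o(1))$ and $\Delta\le\beta K(x+o(1))$. For $n=2$, this is the Bernoulli$(x/2)$ scheme of [7], which therefore attains the MI tradeoff in Example 1.

### B. Tilted Weight Distribution

Under WIL, queries of atypical weight must also leak little. We choose the weight distribution of $S$ accordingly.

Put $\kappa=(\log K)^{-2}$ and $y=\gamma x-1/(\kappa K)$. Let $\alpha$ be the piecewise linear function through $(0,0)$, $(y,\gamma+\kappa)$, and $(1,1)$. The *tilted strategy of density $x$* has weight $w\in[0:K-1]$ with probability $p_w$, where
$$\frac{p_w}{p_{w-1}}=(n-1)\,\frac{1-\alpha(w/K)}{\alpha(w/K)},\qquad w\in[K-1]. \tag{7}$$
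Given its weight, the strategy is uniform.

**Proposition 1.** *Fix $\epsilon\in(0,1)$, let $K^{-1+\epsilon}\le x\le1$, and let $K$ be large. The tilted strategy has expected weight at most $\gamma xK-1$, and Scheme 1 with this strategy satisfies*
$$\mathsf U\le nKh(x),\qquad\Delta\le\beta Kx,\qquad\rho^{\rm WIL}\le-\log\lambda(x)+o(1).$$

*Proof:* For $w>yK$, the ratio (7) is at most $(n-1)(1/n-\kappa)/\gamma=1-n\kappa$. The weight is therefore at least $\lfloor yK\rfloor+k$ with probability at most $(1-n\kappa)^k$. Its mean is at most $yK+1/(n\kappa)-1\le\gamma xK-1$. Inserting a symbol adds at most one to the weight, so the bound on $\Delta$ follows, and (6) gives the bound on $\mathsf U$.

Let $c_w=p_w/\bigl(\binom{K-1}{w}(n-1)^w\bigr)$ be the probability of each strategy of weight $w$. Given a query of weight $w\in[K-1]$, the posterior of $M$ is proportional to $c_{w-1}$ on the support of the query and to $c_w$ elsewhere. By (7), the support has posterior mass $\alpha(w/K)$. Thus
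$$\log K-H(M\mid Q=q)=d\bigl(\alpha(w/K)\,\|\,w/K\bigr)\le d(\gamma+\kappa\,\|\,y),$$
because $d$ is jointly convex and $d(0\|0)=d(1\|1)=0$. Queries of weight $0$ or $K$ give a uniform posterior. Finally, $y/(\gamma x)\to1$ and $\kappa\log(1/y)\to0$, so $d(\gamma+\kappa\|y)=d(\gamma\|\gamma x)+o(1)$. Now apply (2). ∎

## V. Soft Partition Scheme

The partition scheme of [7] queries one partition and ignores the others. The soft partition scheme queries all partitions at different densities, and the requested file is more likely to lie in a dense one.

Fix $\eta$ and densities $z_i\in(0,1]$, $i\in\mathbb Z_\eta$. Divide the files into partitions $\mathcal P_j$, $j\in\mathbb Z_\eta$, of sizes $N_j\in\{\lfloor K/\eta\rfloor,\lceil K/\eta\rceil\}$.

*1) Query Generation:* To request $m\in\mathcal P_j$, the user draws a shift $r\in\mathbb Z_\eta$ with probability $\lambda(z_{j+r})/\sum_i\lambda(z_i)$. Independently for every $k$, it draws a tilted strategy for $N_k$ files with density $z_{k+r}$. For each $k\ne j$, it inserts a uniform symbol at a uniform position of this strategy. Concatenation gives a vector of length $K-1$, from which the queries are formed as in Scheme 1. The shift $r$ is appended to each query.

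*2) Answer Construction:* The servers answer as in Scheme 1. The answers are thus short and the file is retrievable.

**Proposition 2.** *Let $V$ be uniform on the list $(z_i)_{i\in\mathbb Z_\eta}$. The soft partition scheme satisfies*
$$\mathsf U\le nK\,\mathbb Eh(V)+O(1),\quad \Delta\le\beta K\,\mathbb EV+O(1),\quad \rho^{\rm WIL}\le-\log\mathbb E\lambda(V)+o(1).$$

*Proof:* Given $r$, the part of a query in $\mathcal P_k$ has expected weight at most $\gamma z_{k+r}N_k$. This and (6) give the first two bounds, since $r$ costs at most $\log\eta$ bits.

Fix a query with shift $r$ and parts $v^k$. For $m\in\mathcal P_k$, let $c(m)$ be the probability that the tilted strategy of partition $k$ equals $v^k$ with position $m$ deleted. Put $C_k=\sum_{m\in\mathcal P_k}c(m)$. If the requested file is outside $\mathcal P_k$, the part $v^k$ is drawn with probability $C_k/(nN_k)$. The likelihood of $m\in\mathcal P_j$ is therefore
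$$\frac{\lambda(z_{j+r})}{\sum_i\lambda(z_i)}\,c(m)\prod_{k\ne j}\frac{C_k}{nN_k}\ \propto\ N_j\lambda(z_{j+r})\,\frac{c(m)}{C_j}.$$
So $\mathcal P_j$ has posterior mass $\omega_j\propto N_j\lambda(z_{j+r})$, and within $\mathcal P_j$ the posterior is the one analyzed in Proposition 1. The posterior entropy is at least
$$\sum_j\omega_j\log\frac{N_j\lambda(z_{j+r})}{\omega_j}-o(1)=\log\sum_jN_j\lambda(z_{j+r})-o(1),$$
which equals $\log\bigl(K\,\mathbb E\lambda(V)\bigr)-o(1)$. ∎

*Achievability in Theorems 1 and 3:* Fix $c>1$ and take $V$ attaining $\Lambda(u/c,\delta/c)$, which is at least $\Lambda(u,\delta)/c$ by (3). Approximate $V$ in distribution by a uniform variable on a finite list in $(0,1]$. For a close enough approximation and large $K$, the scheme of Proposition 2 satisfies (1). Refining the approximation and letting $c\downarrow1$ proves the upper bounds in Theorem 1. The upper bound in Theorem 3 is Proposition 1. ∎

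## VI. Converse

In this section, entropies of files and answers are measured in units of $\beta/(n-1)$ symbols. A file then has entropy $n-1$. Entropies of indices, queries, and labels remain in bits.

A *decoding tuple* is a value $e=(m,q_1,\dots,q_n)$ of $(M,Q_1,\dots,Q_n)$ of positive probability. Its answers $A_e=(A_{q_1},\dots,A_{q_n})$ determine $X^{(m)}$. Put
$$I_q(\mathcal T)=I(A_q;X^{\mathcal T}),\qquad \bar I(e,\mathcal T)=\frac1n\sum_lI_{q_l}(\mathcal T),\qquad \bar H(e)=\frac1n\sum_lH(A_{q_l}).$$
For $m\notin\mathcal T$, define
$$\sigma(e,\mathcal T)=(n-1)(\bar H(e)-1)-n\bar I(e,\mathcal T)+\bar I(e,\mathcal T\cup\{m\}). \tag{8}$$
Since $H(A_e\mid X^{\mathcal T})=n-1+H(A_e\mid X^{\mathcal T\cup\{m\}})$, we have
$$\sigma(e,\mathcal T)=\Bigl[\sum_lH(A_{q_l}\mid X^{\mathcal T})-H(A_e\mid X^{\mathcal T})\Bigr]+\frac1n\sum_lH\bigl(A_e\mid A_{q_l},X^{\mathcal T\cup\{m\}}\bigr). \tag{9}$$
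Both terms are nonnegative. The resulting inequality $\sigma\ge0$ is an averaged form of [4, Lem. 1]. We first show that it is almost tight for most tuples.

### A. Answers Are Almost Independent of a Large Set of Files

Any distribution on decoding tuples defines a pair $(M,Q)$ by choosing one of the $n$ queries uniformly. Here, $M$ need not be uniform.

**Definition 2.** For $\theta\in(0,1)$, a distribution on decoding tuples is *$\theta$-regular* if $\mathbb E\bar H(e)\le1$, $H(Q)\le K^2$, and every query $q$ of positive probability satisfies
$$\sum_{m:\,P(m|q)>K^{-\theta}}P(m|q)\le(1-\theta)\gamma. \tag{10}$$

**Lemma 1.** *Fix $\theta$ and let $K$ be large. For every $\theta$-regular distribution, there is a set $\mathcal T\subseteq[K]$ with*
$$\Pr[M\notin\mathcal T]\le3K^{-\theta/2}\quad\text{and}\quad\mathbb E\,\bar I(e,\mathcal T\cup\{M\})\le K^{-6}.$$

*Proof:* Let $\mathcal T_t$ contain each index independently with probability $t$, independently of $e$. For fixed $q$ and $m$, define
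$$g_q(t)=\mathbb E\,I_q(\mathcal T_t),\qquad j_{q,m}(t)=\mathbb E\bigl[I_q(\mathcal T_t\cup\{m\})-I_q(\mathcal T_t\setminus\{m\})\bigr]\ge0 .$$
Conditioning on whether $m\in\mathcal T_t$, and differentiating in each inclusion probability, give respectively
$$g_q=\mathbb E\,I_q(\mathcal T_t\setminus\{m\})+t\,j_{q,m},\qquad g_q'=\sum_mj_{q,m}. \tag{11}$$
Let $G=\mathbb E\,g_Q$ and $J=\mathbb E\,j_{Q,M}$. Averaging $\sigma(e,\mathcal T_t\setminus\{m\})\ge0$ and using $\mathbb E\bar H\le1$, we obtain
$$0\le-n(G-tJ)+G+(1-t)J,$$
and hence $\gamma G\le J$.

Next we bound $J$ from above. For the indices counted in (10), we use $j_{q,m}\le g_q/t$. For the others, we use $P(m|q)\le K^{-\theta}$ and the second identity in (11). This gives
$$\gamma G\le J\le(1-\theta)\gamma\,G/t+K^{-\theta}G'.$$
For $t\ge1-\theta/2$, it follows that $G'\ge(\theta/4)K^\theta G$. Also, $G(1)=\mathbb E\bar H\le1$. At $t=1-K^{-\theta/2}$, we therefore have
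$$G(t)\le\exp\bigl(-\theta K^{\theta/2}/4\bigr).$$
For this $t$, the two quantities in the lemma have means $K^{-\theta/2}$ and at most $G(t)/t$ over the choice of $\mathcal T_t$. By Markov's inequality, some set makes each at most three times its mean. ∎

### B. Labeling the Queries

Let $c(m,q)$ be the number of symbols of $X^{(m)}$ accessed by $q$, in units of $\beta/(n-1)$. Put
$$b(m,q)=\min\{1,\ c(m,q)+1/K\}.$$

**Definition 3.** Let $F_1,\dots,F_K$ be functions on the set of queries. A decoding tuple $(m,q_1,\dots,q_n)$ is *aligned* if

1. $F_j(q_1)=\dots=F_j(q_n)$ for every $j\ne m$,
2. $F_m(q_1),\dots,F_m(q_n)$ are distinct, and
3. $\sum_lb(m,q_l)\ge n-1$.

In Scheme 1, all tuples are aligned when $F_j(q)$ is the $j$-th entry of $q$. The next lemma recovers this structure in a general scheme.

**Lemma 2.** *Fix $\theta$ and let $K$ be large. For every $\theta$-regular distribution, there are functions $F_1,\dots,F_K$ for which the tuple is aligned with probability at least $1-4K^{-\theta/2}$.*

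*Proof:* Take $\mathcal T$ from Lemma 1 and put $\tau=K^{-5}$. Let
$$i(e)=\bar I(e,\mathcal T\cup\{m\}),\qquad s(e)=(n-1)(\bar H(e)-1)+i(e).$$
By (8), $0\le\sigma(e,\mathcal T')\le s(e)$ for every $\mathcal T'\subseteq\mathcal T\setminus\{m\}$. Moreover, $\mathbb E\,s\le\mathbb E\,i\le K^{-6}$.

Call $e$ *good* if $m\in\mathcal T$, $i(e)\le\tau$, $s(e)\le\tau$, and $P_Q(q_l)\ge2^{-K^3}$ for all $l$. By Markov's inequality and $H(Q)\le K^2$, a tuple fails to be good with probability at most $3K^{-\theta/2}+(n+2)/K$.

*Step 1: Distances.* For $j\in\mathcal T$, define the pseudometric
$$d_j(q,q')=\max\bigl\{H(A_q\mid A_{q'},X^{\mathcal T\setminus\{j\}}),\ H(A_{q'}\mid A_q,X^{\mathcal T\setminus\{j\}})\bigr\}.$$
Let $e$ be good. For $j\in\mathcal T\setminus\{m\}$, the second term of (9) for the set $\mathcal T\setminus\{j,m\}$ gives
$$d_j(q_k,q_l)\le n\tau\quad\text{for all }k,l. \tag{12}$$

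Now apply (9) to $\mathcal T\setminus\{m\}$. Its second term shows that each $H(A_{q_l}\mid X^{\mathcal T})$ lies at most $n\tau$ below $H(A_e\mid X^{\mathcal T})$. Since $0\le I_{q_l}(\mathcal T)\le n\tau$, the entropies $H(A_{q_l})$ differ from one another by at most $2n\tau$. Their mean is within $\tau$ of $1$, because $s(e),i(e)\in[0,\tau]$. Hence
$$|H(A_{q_l})-1|\le3n\tau. \tag{13}$$
The first term of (9) gives $I(A_{q_k};A_{q_l}\mid X^{\mathcal T\setminus\{m\}})\le\tau$ for $k\ne l$. Therefore
$$d_m(q_k,q_l)\ge1-3n\tau-n\tau-\tau>1/2\quad\text{for }k\ne l. \tag{14}$$

*Step 2: Access.* By decodability and (13),
$$n-1\le\sum_lH\bigl(A_{q_l}\mid X^{[K]\setminus\{m\}}\bigr)\le\sum_l\min\{c(m,q_l),\,1+3n\tau\}.$$
If all $b(m,q_l)$ equal $1$, condition 3 holds. Otherwise, replacing the terms on the right by $b(m,q_l)$ increases one of them by $1/K$ and decreases each of the others by at most $3n\tau$. So condition 3 holds for every good tuple when $K$ is large.

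*Step 3: Clustering.* Give each query $z$ in the support of $Q$ an independent exponential variable $E_z$ of mean $1$. For $j\in\mathcal T$, let
$$F_j(q)=\arg\min_z\frac{E_z}{w_z(q)},\qquad w_z(q)=P_Q(z)\,2^{-8K^3d_j(q,z)} .$$
For $j\notin\mathcal T$, let $F_j$ be constant. For $j\in\mathcal T$, the probability that $F_j(q)=z$ is proportional to $w_z(q)$.

Fix a good tuple. Since $w_{q_l}(q_l)\ge2^{-K^3}$,
$$\Pr\bigl[d_m(q_l,F_m(q_l))>1/4\bigr]\le2^{-2K^3}/2^{-K^3}=2^{-K^3}.$$
By (14) and the triangle inequality, condition 2 fails with probability at most $n2^{-K^3}$.

Next, let $j\in\mathcal T\setminus\{m\}$ and $C=2^{16K^3n\tau}$. By (12), all ratios $w_z(q_l)/w_z(q_1)$ lie in $[C^{-1/2},C^{1/2}]$. So all $n$ queries receive the label $z$ whenever $CE_z/w_z(q_1)<E_{z'}/w_{z'}(q_1)$ for all $z'\ne z$. This event has probability
$$\frac{w_z(q_1)/C}{w_z(q_1)/C+\sum_{z'\ne z}w_{z'}(q_1)}\ \ge\ \frac{w_z(q_1)}{C\sum_{z'}w_{z'}(q_1)}.$$
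These events are disjoint, so the labels agree with probability at least $1/C$. By a union bound over $j$, condition 1 fails with probability at most $K(1-1/C)\le16n/K$.

The total failure probability, over the tuple and the variables $E_z$, is at most $4K^{-\theta/2}$ for large $K$. Some realization of the $E_z$ attains this bound. ∎

### C. An Isoperimetric Inequality

We need the following single-letter bound, which is proved in Appendix B.

**Lemma 3.** *Let $\mu$ and $w$ be distributions on a finite set, and let $x\in(0,1]$. If $\max_i\mu_i\le1/n$ and $D(\mu\|w)\le-\log\lambda(x)$, then $H(w)\ge h(x)$.*

**Lemma 4.** *Suppose that a scheme satisfies (1) and that, for some $F_1,\dots,F_K$, its tuple is aligned with probability at least $1-\xi\ge1/2$. Then*
$$-(1-\xi)\log\Lambda\Bigl(u+\frac{\log n}{K},\ \delta+\frac2K\Bigr)\le\rho^{\rm MI}+H_{\rm b}(\xi).$$

*Proof:* Let $W=P_M\times P_Q$. Let $B$ indicate alignment, and let $P'$ be the distribution of $(M,Q)$ given $B=1$. The average of $D(P_{M,Q|B}\|W)$ over $B$ equals $I(M;Q)+I(B;M,Q)$. Hence
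$$(1-\xi)D(P'\|W)\le\rho^{\rm MI}+H_{\rm b}(\xi). \tag{15}$$

Consider the following two functions of a pair $(m,q)$:
$$Z=(m,F_1(q),\dots,F_{m-1}(q)),\qquad Y=F_m(q).$$
If $P'(Z=z)>0$, define $v_z\in(0,1]$ by
$$-\log\lambda(v_z)=D\bigl(P'(\cdot|z)\,\|\,W(\cdot|z)\bigr).$$
Otherwise, put $v_z=0$. The chain rule and Jensen's inequality give
$$-D(P'\|W)=\sum_{z:\,P'(z)>0}P'(z)\log\frac{W(z)\lambda(v_z)}{P'(z)}\le\log\sum_zW(z)\lambda(v_z). \tag{16}$$
It remains to bound the means of $h(v_Z)$ and $v_Z$ under $W$.

On an aligned tuple, $Z$ has the same value for all $n$ queries. Thus, given $B=1$ and $Z=z$, the server index $L$ is still uniform and independent of the tuple. Conditions 2 and 3 then imply
$$\max_yP'(Y=y\mid z)\le1/n,\qquad\mathbb E_{P'}[b\mid z]\ge\gamma. \tag{17}$$

By (17), data processing, and Lemma 3, we have $H_W(Y\mid Z=z)\ge h(v_z)$. Under $W$, the index is uniform and independent of the query. Therefore
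$$\sum_zW(z)h(v_z)\le\frac1K\sum_mH\bigl(F_m(Q)\mid F_1(Q),\dots,F_{m-1}(Q)\bigr)\le\frac{H(Q)}K\le u+\frac{\log n}K .$$

Next, let $y_z=\mathbb E_W[b\mid z]$. We claim that $y_z\ge\gamma v_z$. This is clear if $y_z\ge\gamma$ or $v_z=0$. Otherwise, apply data processing to the channel that maps $(m,q)$ to a Bernoulli variable of mean $b(m,q)$. By (17) and (2),
$$d(\gamma\|y_z)\le d\bigl(\mathbb E_{P'}[b\mid z]\,\|\,y_z\bigr)\le d(\gamma\|\gamma v_z),$$
and the claim follows. Consequently,
$$\gamma\sum_zW(z)v_z\le\mathbb E_Wb\le\frac{n-1}{\beta}\cdot\frac{\Delta}{nK}+\frac1K\le\gamma\delta+\frac1K .$$

Thus $V=v_Z$, with $Z$ drawn from $W$, is feasible for the value of $\Lambda$ in the statement. Combining (15) and (16) completes the proof. ∎

### D. Converse Parts of Theorems 1 and 3

For a query $q$, at most $K^\theta$ indices have posterior probability above $K^{-\theta}$. Let $\pi_q(\theta)$ be their total posterior mass. Data processing with the indicator of this set gives
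$$\log K-H(M\mid Q=q)\ge\pi_q(\theta)(1-\theta)\log K-1. \tag{18}$$

*1) WIL Metric:* Consider a scheme satisfying (1). We may assume $\rho^{\rm WIL}\le-\log\Lambda(u,\delta)$, since otherwise there is nothing to prove. For large $K$, this implies
$$\rho^{\rm WIL}\le\gamma(1-\epsilon)\log K .$$
In Theorem 1, this holds with $\epsilon=1/2$ because $\Lambda(u,\delta)$ is a positive constant. In Theorem 3, it holds because Theorem 2 gives $\Lambda(u,\delta)=\lambda(x)\ge x^\gamma$.

Take $\theta=\epsilon/2$. Since $1-\epsilon<(1-\theta)^2$, (18) implies (10) for large $K$. The rate constraint gives $\mathbb E\bar H\le1$, and the upload constraint gives $H(Q)\le K^2$. The distribution of the tuple is therefore $\theta$-regular, and by Lemma 2 we may apply Lemma 4 with $\xi=4K^{-\epsilon/4}$.

In both theorems, $u$ and $\delta$ are $\Omega(K^{-1+\epsilon})$. By (3), the value of $\Lambda$ in Lemma 4 is at most $(1+o(1))\Lambda(u,\delta)$. Since $\xi\log K\to0$, we obtain $\rho^{\rm WIL}\ge-\log\Lambda(u,\delta)-o(1)$.

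*2) MI Metric:* Consider a scheme with short answers that satisfies (1), with $u$ and $\delta$ fixed. As above, we may assume $\rho^{\rm MI}=O(1)$. We delete tuples in two stages.

First, delete every tuple with $P(m|q_l)>K^{-1/2}$ for some $l$. Averaging (18) over $q$ shows that this removes probability at most $2n(\rho^{\rm MI}+1)/\log K$.

Second, call a query *depleted* if the surviving tuples that contain it carry less than a fraction $K^{-1/4}$ of the probability of all tuples that contain it. As long as some depleted query occurs in a surviving tuple, delete all tuples that contain it. Each query is processed at most once and each tuple contains $n$ queries, so this removes probability at most $nK^{-1/4}$.

The surviving tuples have probability $1-o(1)$. Conditioned on survival, every posterior probability is at most $K^{-1/2}/K^{-1/4}=K^{-1/4}$, and $H(Q)=O(K)$. Since the answers are short, $\bar H(e)\le1$ for every tuple. The conditional distribution is thus $\frac14$-regular. By Lemma 2, the original tuple is aligned with probability $1-o(1)$. Lemma 4 and (3) now give $\rho^{\rm MI}\ge-\log\Lambda(u,\delta)-o(1)$. ∎

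## VII. Numerical Results

We compare upload costs at leakage $\rho$ when the access complexity is unconstrained. Let
$$\rho_n=-\log\lambda(x_n)=(n-2)\log a_n .$$
By Theorems 1 and 2, Scheme 1 with a single density is optimal for $\rho\ge\rho_n$. For $0<\rho<\rho_n$, the soft partition scheme is strictly better, and the optimum is
$$\frac{\mathsf U}{nK}\to\log n-\frac{(1-2^{-\rho})\log a_n}{1-x_n}.$$

Table I lists the limits of $\mathsf U/(nK\log n)$. For partitioning with the subscheme of [3], this limit is $2^{-\rho}$ for every $n$, that is, $0.500$ at $\rho=1$ and $0.125$ at $\rho=3$.

**Table I.** Normalized upload cost as $K\to\infty$.

| $n$ | $\rho_n$ | Single density, $\rho=1$ | Optimum, $\rho=1$ | Single density, $\rho=3$ | Optimum, $\rho=3$ |
|---|---|---|---|---|---|
| 2 | 0 | 0.355 | 0.355 | 0.037 | 0.037 |
| 3 | 1.45 | 0.474 | 0.472 | 0.090 | 0.090 |
| 4 | 3.96 | 0.523 | 0.496 | 0.120 | 0.118 |
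| 8 | 18.00 | 0.588 | 0.500 | 0.167 | 0.125 |

For two servers, sparse queries are much better than partitioning, in agreement with the comparison for 32 files in [7]. For eight servers the order is reversed at both leakage levels, and partitioning matches the optimum to the precision shown.

## VIII. Conclusion

We determined the asymptotic tradeoff between upload cost, access complexity, and leakage for WPIR from replicated servers at rate at least $1-1/n$. It holds for all such schemes under WIL and for schemes with short answers under MI. A single query density is optimal for two servers. With more servers and small leakage, the least upload cost is attained by mixing two densities.

The MI converse uses short answers only to keep the bound $\mathbb E\bar H\le1$ after tuples are deleted. We have not determined the MI tradeoff under the average rate constraint alone, nor the exact tradeoff for a finite number of files.

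## Appendix A: Proof of Theorem 2

Let $f=\lambda\circ h^{-1}$ on $[0,\log n]$. For $v\in(0,1)$, put $a=n-(n-1)v$ and $s=\ln(a/v)$. Then $h'(v)=\gamma s/\ln2$ and $\lambda'(v)=\gamma(e^{s/n}-e^{-\gamma s})$. Hence
$$f'(h(v))=\frac{e^{s/n}-e^{-\gamma s}}{\log(a/v)}=(\ln2)\,\psi(s),\qquad\psi(s)=\int_{-\gamma}^{1/n}e^{st}\,dt .$$
The function $\psi$ is strictly convex, tends to infinity with $s$, and has $\psi'(0)=1/n-1/2$. As $v$ increases from $0$ to $1$, $s$ decreases from $\infty$ to $0$.

For $n=2$, it follows that $f$ is concave, and we put $\hat f=f$.

For $n\ge3$, it follows that $f$ is strictly concave on some interval $[0,u^\circ]$ and strictly convex on $[u^\circ,\log n]$. At $v=x_n$, (4) gives $v=a^{1-n}$, and so
$$\lambda(v)=av,\qquad f'(h(v))=\frac{1-v}{\log a},\qquad\log n-h(v)=(1-(n-1)v)\log a .$$
Since $(1-v)(1-(n-1)v)=1-av$, the tangent to $f$ at $h(x_n)$ passes through the endpoint $(\log n,1)$. This tangent is the right side of (5). Strict convexity on $[u^\circ,\log n]$ forces $h(x_n)<u^\circ$. The graph of $f$ lies strictly below the tangent on $(h(x_n),u^\circ]$ by concavity, and then on $[u^\circ,\log n)$ by convexity. Let $\hat f$ equal $f$ up to $h(x_n)$ and the tangent afterwards.

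In both cases, $\hat f$ is increasing and concave, and $\hat f\ge f$. Jensen's inequality gives
$$\Lambda(u,\delta)\le\min\{\hat f(u),\lambda(\delta)\}.$$
The constant $V=x$ gives $\Lambda(u,\delta)\ge\lambda(x)$. The two bounds agree if $u\le h(x_n)$ or $u\ge h(\delta)$. For $n\ge3$ and $u\ge h(x_n)$, the variable $V^*\in\{x_n,1\}$ with $\mathbb Eh(V^*)=u$ attains $\hat f(u)$, which proves (5).

Finally, suppose that $h(x_n)<u<h(\delta)$. Then $x=h^{-1}(u)<\delta$ and $\lambda(x)<\hat f(u)$. Taking $V^*$ with a small probability and $x$ otherwise is feasible and gives a value above $\lambda(x)$. ∎

Since $\hat f$ is concave and is strictly concave near $0$, we also have $\Lambda(u,1)=\hat f(u)>u/\log n$ for $0<u<\log n$. The optimum is thus strictly better than the value attained by partitioning.

## Appendix B: Proof of Lemma 3

We first reduce to distributions on $n$ points. Order $w_1\ge w_2\ge\cdots$. At least $n$ entries are positive, since $D(\mu\|w)$ is finite. Let $k\in[0:n-1]$ be the smallest index with
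$$w_{k+1}\le t,\qquad\text{where } t=\frac1{n-k}\sum_{i>k}w_i .$$
The index $n-1$ always qualifies. If $k\ge1$, minimality gives $w_k>t$. Let $w'=(w_1,\dots,w_k,t,\dots,t)$, a distribution on $n$ points. Since $w_i\le t$ for $i>k$, we have $H(w)\ge H(w')$.

Put $g_i=\max\{w_i,t\}$, so that $\sum_iw_i/g_i=n$. The log-sum inequality and $\mu_i\le1/n$ give
$$D(\mu\|w)=\sum_i\mu_i\log\frac{\mu_i}{w_i/g_i}-\sum_i\mu_i\log g_i\ge-\log n-\frac1n\sum_{i=1}^n\log w_i' .$$
Thus $n\bigl(\prod_iw_i'\bigr)^{1/n}\ge\lambda(x)$.

We finish with a standard Lagrange multiplier argument. Let $v$ minimize the entropy over the compact set of distributions on $n$ points with $\prod_iv_i=\prod_iw_i'$. If $v$ is uniform, we are done. Otherwise, the gradients of the two constraints are linearly independent at $v$. Hence there is a multiplier $c$ such that $\phi(z)=-z\ln z-c\ln z$ has the same derivative at all $v_i$.

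Since $\phi''(z)=(c-z)/z^2$, the entries of $v$ take exactly two values $v_-<c<v_+$. If two entries were equal to $v_+$, the direction that raises one and lowers the other would be tangent to both constraints. The second variation of the Lagrangian in this direction is $2\phi''(v_+)<0$, which contradicts minimality. So $v_+$ occurs once, and $v$ is a permutation of $P_{x'}$ for some $x'$. Then
$$\lambda(x')=n\Bigl(\prod_iv_i\Bigr)^{1/n}\ge\lambda(x),$$
and therefore $H(w)\ge H(w')\ge h(x')\ge h(x)$. ∎
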